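\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bC}{{\bf C}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bPi}{{\bf \Pi}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cD}{{\cal D}}
\newcommand{\dist}{\operatorname{dist}}

\title{On the worst-case pathwise error in the diffusion approximation\\
of a multi-type Ehrenfest process with catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
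\maketitle

\begin{abstract}
We consider the multi-type Ehrenfest process with catastrophes, a finite quasi birth-death process whose $d$ phases are switched at the origin by a stochastic matrix. When the levels are placed at distance $\epsilon$, the process is approximated by an Ornstein-Uhlenbeck jump diffusion on a star graph. For every fixed irreducible matrix, we couple the two processes so that their uniform distance on a bounded time interval is at most $\epsilon^{5/6}\log^2(1/\epsilon)$, with probability tending to one. We then show that no larger exponent holds for all matrices. If $d$ is large and the matrix is circulant with off-diagonal entries not all equal, as in cyclic switching, then every coupling has error above $\epsilon^{5/6+\kappa/\log d}$ with probability tending to one, where $\kappa$ is an absolute constant.
\end{abstract}

\section{Introduction}

Birth-death models with many states are often replaced by diffusions. The accuracy of this replacement along whole trajectories is measured by the uniform distance that can be achieved when both processes are built on one probability space. For random walks on the line with exponential moments, Koml\'os, Major and Tusn\'ady \cite{KMT} obtained an error of order $\log n$ over $n$ steps. Kurtz \cite{Kurtz} extended their result to density dependent Markov chains. In particular, the classical Ehrenfest model with mesh $\epsilon$ can be kept within $O(\epsilon\log(1/\epsilon))$ of an Ornstein-Uhlenbeck process.

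A multi-type Ehrenfest model, which lives on $d$ rays joined at the origin, was introduced in \cite{DMS22}. At each departure from the origin, the new ray is drawn from the row of a stochastic matrix $\bC$ indexed by the previous ray. Di Nunno, Martinucci and Spina \cite{DMS25} added catastrophes and studied the model as a quasi birth-death process. They identified an Ornstein-Uhlenbeck jump diffusion on the star graph as its scaling limit, and discussed several switching rules, among them the cyclic one. Their argument concerns the forward equations and gives no bound on the error.

The basic diffusion on a star graph is Walsh's Brownian motion \cite{BPY}. Weak convergence to it is proved in \cite{PP} for a wide class of walks, including walks whose new ray depends on the old one; see also the survey \cite{Pil}. Rates are available for related schemes. In \cite{CCFR}, a Skorokhod embedding gives the error $n^{1/4+o(1)}$ for the simple walk with independent choices of rays, that is, $\epsilon^{1/2-o(1)}$ after scaling. In \cite{Ana}, every exponent below $1/2$ is reached for suitable approximations of diffusions on metric graphs.

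In the present paper we determine how far the approximation of \cite{DMS25} can be sharpened. The supremum of the exponents that are valid for all irreducible switching matrices is $5/6$. It lies strictly between the exponent $1/2$ of the embedding methods and the exponent $1$ of the classical Ehrenfest model. The upper bound on the error holds for every such matrix. The lower bound holds, when $d$ is large, for irreducible circulant matrices whose off-diagonal entries are not all equal, and its exponent tends to $5/6$ as $d\to\infty$.

The following heuristic explains the exponent. In the units of the chain, the time horizon is $n\approx\epsilon^{-2}$. About $\sqrt{n/G}$ time windows of length $G$ contain a visit to the origin, and in each of them the law of the chain differs from the Brownian one by about $G^{-1/2}$. The accumulated difference can be detected when $G$ is below $n^{1/3}$. It can be removed by shifting the ends of the excursions by $G^{1/2}\approx n^{1/6}$ in time, which costs $n^{1/12}$ in space, and $\epsilon\, n^{1/12}\approx\epsilon^{5/6}$. A coupling might instead split or merge excursions. However, only neighbouring excursions on the same ray can be merged, and these are rare when $d$ is large.

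Section \ref{sec:model} states the results. In Section \ref{sec:upper} we match the excursion intervals of the two processes. We use descriptions of the Brownian zero set due to Biane, Le Gall and Yor \cite{BLY} and to Aldous and Pitman \cite{AP}, and a Hellinger comparison of the kind common in asymptotic statistics \cite{LeCam}. Matched excursions are coupled by the dyadic method of \cite{KMT}, which was adapted to bridges in \cite{LT,DW}. In Section \ref{sec:lower} we construct a statistic that detects the memory of the switching rule and is almost unaffected by splitting and merging. It is based on a multiscale filter, similar in spirit to the sequential filters of mathematical morphology \cite{Serra}.

\section{The model}\label{sec:model}

Let $D=\{1,\ldots,d\}$, and let $\bC=(c_{l,j})$ be an irreducible stochastic matrix on $D$ with invariant law $\vec\pi=(\pi_1,\ldots,\pi_d)$. The process $({\cal N}(t),J(t))$ of \cite{DMS25} has a level in $\{0,\ldots,N\}$ and a phase in $D$. It starts from $(0,l_0)$ and has the following transitions:
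\begin{description}
\item{\em (i)} from $(0,l)$ to $(1,j)$, with rate $\lambda Nc_{l,j}$;
\item{\em (ii)} for $k\ge1$, from $(k,j)$ to $(k+1,j)$ with rate $\lambda(N-k)$, and to $(k-1,j)$ with rate $\mu(N+k)$;
\item{\em (iii)} from $(k,j)$ to $(0,j)$ at the times of a Poisson process of catastrophes with rate $\xi\ge0$.
\end{description}
We fix $\alpha,\nu>0$ and $\gamma\in\mathbb R$, and let $N\to\infty$ with
\begin{equation}\label{scaling}
\lambda=\frac{\alpha+\gamma\epsilon}{2},\qquad \mu=\frac{\alpha-\gamma\epsilon}{2},\qquad N\epsilon^2=\nu .
\end{equation}
This is the scaling of \cite{DMS25}, with $N\epsilon^2$ equal to its limit so that it causes no further error.

Let $\cal S$ be the star obtained from $[0,\infty)\times D$ by identifying the points $(0,j)$. We write $\dist$ for its geodesic distance and $|x|$ for the distance of $x$ from the origin. The scaled chain is ${\bf X}^\epsilon(t)=(\epsilon{\cal N}(t),J(t))\in\cal S$. The limit process $\cal X$ starts from the origin. Its radial part is a reflected Ornstein-Uhlenbeck process with drift $-\alpha(x-\beta)$ and infinitesimal variance $\sigma^2$, where $\beta=\gamma\nu/\alpha$ and $\sigma^2=\alpha\nu$, and it is reset to $0$ with rate $\xi$. Each excursion is placed independently on ray $j$ with probability $\pi_j$. For a fixed $T>0$ and a coupling of the two processes, we set
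\[
{\cal E}_N=\sup_{0\le t\le T}\dist\big({\bf X}^\epsilon(t),{\cal X}(t)\big).
\]

\begin{theorem}\label{thm:up}
For every $d\ge1$ and every irreducible $\bC$, there are couplings such that
\[
\lim_{N\to\infty}\PP\big({\cal E}_N\le\epsilon^{5/6}\log^2(1/\epsilon)\big)=1 .
\]
\end{theorem}

The matrix $\bC$ is \emph{circulant} if $c_{l,j}$ depends only on $j-l$ modulo $d$.

\begin{theorem}\label{thm:low}
There are absolute constants $\kappa$ and $d_0$ with the following property. Let $d\ge d_0$, and let $\bC$ be irreducible and circulant, with off-diagonal entries not all equal. Then, for every sequence of couplings,
\[
\lim_{N\to\infty}\PP\big({\cal E}_N>\epsilon^{5/6+\kappa/\log d}\big)=1 .
\]
\end{theorem}

Both statements come from a model with constant rates and no catastrophes. Let $W=(K,J)$ be the chain on $\{0,1,\ldots\}\times D$ which jumps from $(0,l)$ to $(1,j)$ with rate $c_{l,j}/2$, and from $(k,j)$, $k\ge1$, to each of $(k\pm1,j)$ with rate $1/2$. It starts from $(0,l_0)$, and we also regard it as a process on $\cal S$. Let $Y$ be the standard Walsh Brownian motion with weights $\vec\pi$, started from the origin.

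\begin{theorem}\label{thm:walk}
(a) For every irreducible $\bC$ there are couplings such that, with probability tending to one as $n\to\infty$,
\[
\sup_{t\le n}\dist(W(t),Y(t))=O\big(n^{1/12}\log^{3/2}n\big).
\]
(b) Under the assumptions of Theorem \ref{thm:low}, there are measurable sets $\Omega_n,\Omega_n'$ of paths on $[0,n]$, with $\PP(W\in\Omega_n)\to1$ and $\PP(Y\in\Omega'_n)\to1$, whose uniform distance is at least $n^{1/12-\kappa_0/\log d}$ for large $n$. Here $\kappa_0$ is an absolute constant.
\end{theorem}

Theorems \ref{thm:up} and \ref{thm:low} are deduced from Theorem \ref{thm:walk} in Appendix \ref{app:transfer}, by a change of measure.

In the sequel, the constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\bC$, and hence on $d$, whereas $\kappa_1,\kappa_2$ are absolute. ``With high probability'' means with probability tending to one. We denote by $\bI$ the identity matrix and by $\bPi$ the matrix with all rows equal to $\vec\pi$.

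\section{The upper bound}\label{sec:upper}

In this section we prove Theorem \ref{thm:walk}(a). We first couple the times of the visits to the origin, together with the rays, and then we insert the excursions.

\subsection{Renewal estimates}

A \emph{cycle} of $W$ consists of a sojourn at level $0$ and the excursion that follows. Its \emph{label} is the phase of that excursion. The labels form a Markov chain with matrix $\bC$. The lengths are independent of each other and of the labels, and their density $f$ has Laplace transform
\begin{equation}\label{zs}
\varphi(s)=\frac{z}{1+2s},\qquad z=z(s)=1+s-\sqrt{s^2+2s},
\end{equation}
where $z$ is the transform of the passage time from level $1$ to level $0$. Let us set
\[
p(t)=\frac1{\sqrt{2\pi t}},\qquad u_{ij}(t)=\sum_{m\ge1}(\bC^{m+1})_{ij}f^{*m}(t),\qquad U_{ij}(dt)=c_{i,j}\delta_0(dt)+u_{ij}(t)\,dt .
\]
If a cycle with label $i$ ends at time $0$, then $U_{ij}(dt)$ is the mean number of cycles with label $j$ that begin in $dt$.

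\begin{lemma}\label{lem:ren}
For $t>0$ we have
\[
|u_{ij}(t)-\pi_jp(t)|+|tf(t)-p(t)|\lesssim \frac{p(t)}{1+t}.
\]
\end{lemma}

\begin{proof}
The Laplace transforms of $u_{ij}(t)$ and $tf(t)$ are $[\varphi\bC^2(\bI-\varphi\bC)^{-1}]_{ij}$ and $-\varphi'$. They are analytic and $O(|s|^{-2})$ for large $|s|$. They are also analytic near every $s\ne0$ with $\operatorname{Re}s\ge0$, because $|\varphi(s)|<1$ there. Near $0$, $\varphi=1-w+O(w^2)$ is an analytic function of $w=\sqrt{2s}$. Since $1$ is a simple eigenvalue of $\bC$, each transform equals $c/w$ plus a convergent power series in $w$ with real coefficients, where $c=\pi_j$ and $c=1$, respectively.

For a small $\eta>0$, we can therefore move the inversion contour to the line $\operatorname{Re}s=-\eta$ and the two sides of $[-\eta,0]$. For $t\ge1$ this gives
\[
\frac1\pi\int_0^\eta e^{-xt}\Big(\frac c{\sqrt{2x}}+O(\sqrt x)\Big)dx+O(e^{-\eta t})=c\,p(t)+O(t^{-3/2}).
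\]
For $t\le1$ both functions are bounded.
\end{proof}

In particular, a cycle is longer than $t\ge1$ with probability $\asymp t^{-1/2}$.

Let $U,U'$ be any two of the measures $U_{ij}$ and $V(dt):=tf(t)dt$. Let $u,u'$ be their densities on $(0,\infty)$, and $c,c'$ the corresponding constants $\pi_j$ or $1$. The disintegration of $U\otimes U'$ along the lines $a+a'=b>0$ is
\[
[U,U']_b(da)=u(a)u'(b-a)\,da+U\{0\}u'(b)\,\delta_0(da)+u(b)U'\{0\}\,\delta_b(da).
\]

\begin{lemma}\label{lem:slice}
Divide $[0,b]$ into one or more equal cells, and let $I$ be a cell. Then
\[
\int_I\big|[U,U']_b(da)-cc'p(a)p(b-a)\,da\big|\lesssim|I|^{-1/2}\int_Ip(a)p(b-a)\,da .
\]
Moreover, on $I$ the function $p(a)p(b-a)$ is at least a constant times its average over $I$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:ren}, the measure on the left is at most a constant times
\[
p(b)(\delta_0+\delta_b)(da)+p(a)p(b-a)\Big(\frac1{1+a}+\frac1{1+b-a}\Big)da,
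\]
which has total mass $O(p(b))$. If $I$ contains $0$ or $b$, then $\int_Ip(a)p(b-a)da\asymp p(b)|I|^{1/2}$, and the integrand is $\gtrsim p(b)|I|^{-1/2}$. In any other cell we have $a,b-a\ge|I|$, and the integrand varies by a bounded factor.
\end{proof}

We shall use the identity $\int_0^bp(a)p(b-a)da=1/2$ and the following elementary fact.
\begin{description}
\item{(Q)} If two laws on an interval $I$ are within $\theta$ in total variation, and one of them has a density $\gtrsim1/|I|$, then their quantile coupling moves points by $O(\theta|I|)$.
\end{description}

\subsection{Coupling of the cycles}

A \emph{pattern} is a finite or countable family of disjoint open intervals, each with a label in $D$. We write $\cA\preceq_\Delta\cB$ if there is an injection of $\cA$ into $\cB$ which preserves order and labels, and moves each endpoint by at most $\Delta$. When such relations are composed, the errors add. The corresponding couplings are composed by the gluing lemma.

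Let $P_{g,i,j}$ be the law of the pattern of cycles filling a \emph{gap} $[0,g]$ between a cycle with label $i$ and a cycle with label $j$. It gives to the lengths $\ell_1+\cdots+\ell_m=g$ and the labels $k_1,\ldots,k_m$ the weight
\[
c_{i,k_1}f(\ell_1)c_{k_1,k_2}\cdots f(\ell_m)c_{k_m,j}/u_{ij}(g).
\]
Let $Q_g$ be the law of the excursion intervals of a Brownian bridge of duration $g$, with independent labels of law $\vec\pi$. For $g=0$ both patterns are empty.

We recall some excursion theory (see \cite[Ch.~XII]{RY} and \cite[Ch.~4]{Pit}). Per unit of local time, the excursions of $Y$ with length in $d\ell$ and label $k$ arrive with Poisson intensity $\pi_kp(\ell)d\ell/\ell$. The mean number of them that begin in $da$ is
\begin{equation}\label{palm}
\pi_k\,p(a)\,p(\ell)\,\ell^{-1}\,da\,d\ell .
\end{equation}
Given such an excursion, the pattern on its left has law $Q_a$, and $Y$ starts afresh at its right end. Under $Q_g$, the expression \eqref{palm} is multiplied by $p(g-a-\ell)/p(g)$, and the patterns on the two sides are independent, with laws $Q_a$ and $Q_{g-a-\ell}$.

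Let $Q_g^k$ be the law $Q_g$ conditioned on an independent uniform point of $[0,g]$ falling in an interval with label $k$. Thus $Q_g=\sum_k\pi_kQ^k_g$. The next lemma shows that an error in the law of this label can be absorbed by changing lengths only.

\begin{lemma}\label{lem:tilt}
Let $\vec\pi'$ be a probability vector with $\max_k|\pi'_k/\pi_k-1|\le\theta\le1/(2d)$. Patterns $\cA$ and $\cB$ with laws $\sum_k\pi'_kQ^k_g$ and $Q_g$ can be coupled so that $\cA\preceq_{O(\theta g)}\cB$.
\end{lemma}

\begin{proof}
We may take $g=1$ and $d\ge2$. Let $o_k$ be the total length with label $k$, and put $\theta_k=\pi'_k/\pi_k-1$. Since $dQ_1^k/dQ_1=o_k/\pi_k$, the density of the first law with respect to $Q_1$ is
\[
\sum_k\frac{\pi'_k}{\pi_k}\,o_k=\frac1d\sum_k\big[1+d\,\theta_k(o_k-\pi_k)\big].
\]
Each bracket is a probability density, so it suffices to treat one of them. Put $x=\pi_k$ and $y=1-x$.

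We use two known representations. First, $Q_1$ is obtained from the pattern of $Y$ up to local time $1$ by scaling its total length $\Theta$ to $1$, and weighting the law by a constant times $\Theta^{-1/2}$ \cite{BLY}. Second, the points of a Poisson process with intensity $xp(\ell)d\ell/\ell$ can be listed as
\begin{equation}\label{AP}
x^2\Big(\frac1{\Sigma_m}-\frac1{\Sigma_{m+1}}\Big)=x^2\,\frac{\Sigma_{m+1}-\Sigma_m}{\Sigma_m\Sigma_{m+1}},\qquad m\ge1,
\end{equation}
where the $\Sigma_m$ are the partial sums of the squares of independent standard normal variables (see \cite{AP} and \cite[Ch.~4]{Pit}). We list the lengths with label $k$ in this way. The other lengths are listed with $y$ and an independent sequence $\Sigma'_m$. The order of the intervals and the remaining labels are given by independent marks.

Write $(\Sigma_1,\Sigma_1')=(\rho\eta,\rho(1-\eta))$. Before the weighting, $\rho$ and $\eta$ are independent and $\eta$ has the arcsine law. We have
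\[
\Theta=\frac{x^2(1-\eta)+y^2\eta}{\rho\,\eta(1-\eta)},\qquad o_k=\frac{x^2(1-\eta)}{x^2(1-\eta)+y^2\eta}.
\]
After the weighting, $\eta$ is therefore still independent of $\rho$, of the later increments and of the marks. Its density is proportional to $(x^2(1-\eta)+y^2\eta)^{-1/2}$, which is bounded above and below.

The factor $1+d\,\theta_k(o_k-\pi_k)$ changes only the law of $\eta$, and it changes its distribution function by $O(\theta\min(\eta,1-\eta))$. We couple the two versions of $\eta$ by quantiles and keep all the other variables. Then $\eta$ and $1-\eta$ change by factors $e^{O(\theta)}$. So do all the $\Sigma_m$ and $\Sigma'_m$, all the lengths \eqref{AP}, and $\Theta$. The order and the labels do not change, and the claim follows.
\end{proof}

To \emph{split} a gap means to choose a uniform point in it and to reveal the cycle that contains this point. If this cycle is $(a,a+\ell)$ and has label $k$, then the two remaining gaps are independent, with laws $P_{a,i,k}$ and $P_{g-a-\ell,k,j}$.

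\begin{lemma}\label{lem:step}
There is a constant $g_0\ge1$ such that the following holds for $g>g_0$. Split a gap with law $P_{g,i,j}$, and fill the two remaining gaps with independent Brownian patterns of laws $Q_a$ and $Q_{g-a-\ell}$. The resulting pattern $\cH$ can be coupled with a pattern $\cB$ of law $Q_g$ so that $\cH\preceq_{O(\sqrt g)}\cB$.
\end{lemma}

\begin{proof}
Put $b=g-\ell$. For a split under $Q_g$, Eq.~\eqref{palm} shows that $k$, $\ell$ and $a/b$ are independent. They have the law $\vec\pi$, the density $1/(2\sqrt{g\ell})$ and the arcsine law, respectively. Under $P_{g,i,j}$, the event $b=0$ has probability $O(1/g)$, and on $b>0$ the law of $(k,\ell,a)$ is
\[
\frac{\ell f(\ell)}{g\,u_{ij}(g)}\,[U_{ik},U_{kj}]_b(da)\,d\ell .
\]
By Lemma \ref{lem:slice}, the mass of $[U_{ik},U_{kj}]_b$ is $\pi_k\pi_j/2+O(b^{-1/2})$. Together with Lemma \ref{lem:ren}, this shows that the total variation distance between the two laws of $(k,\ell)$ is
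\[
\lesssim\frac1g+\frac1{\sqrt g}\int_0^g\ell^{-1/2}\Big(\frac1{\sqrt{g-\ell}}+\frac1{1+\ell}\Big)d\ell\lesssim g^{-1/2}.
\]
Moreover, given $(k,\ell)$, the law of $a/b$ is within $O(b^{-1/2})$ of the arcsine law.

We apply (Q) to $\ell$ given $k$, and then to $a/b$ given $(k,\ell)$. If $b=0$, we draw the arcsine variable independently. This produces a new pair $(\ell,a)$, within $O(\sqrt g)$ of the old one, which has the Brownian law and is independent of $k$. We rescale the two Brownian patterns to fit the new gaps. The outcome has law $\sum_k\pi'_kQ_g^k$, where $\vec\pi'=\vec\pi+O(g^{-1/2})$ is the law of $k$. Lemma \ref{lem:tilt} concludes the proof.
\end{proof}

\begin{proposition}\label{prop:gap}
For $g\le n$, patterns $\cal P$ and $\cB$ with laws $P_{g,i,j}$ and $Q_g$ can be coupled so that the following holds with probability at least $1-n^{-2}$. There is a subfamily $\cA\subset\cal P$ with $\cA\preceq_{O(\sqrt g\log n)}\cB$ which leaves no uncovered interval of $[0,g]$ longer than $g_0$.
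\end{proposition}

\begin{proof}
We reveal $\cal P$ in generations, splitting in each generation all the gaps longer than $g_0$. Let $\cA_m$ be the family of the cycles revealed in $m$ generations. Let $\cH_m$ be obtained from $\cA_m$ by filling all its gaps with independent Brownian patterns. Then $\cH_0$ has law $Q_g$.

Given $\cA_m$, we apply Lemma \ref{lem:step} independently in each gap longer than $g_0$, and use identical patterns in the other gaps. This gives a coupling with $\cH_{m+1}\preceq_{O(\sqrt g)}\cH_m$. Gluing these couplings, we obtain $\cA_m\subset\cH_m\preceq_{O(m\sqrt g)}\cH_0$.

A uniform point cuts $[0,1]$ into two parts whose squared lengths have expected sum $2/3$. Hence a gap longer than $g_0$ remains after $m$ generations with probability at most $(2/3)^mg^2$. We take $m=\lceil10\log n\rceil$.
\end{proof}

On larger time scales no displacement is needed, because suitable coarse data of the two processes can be made equal.

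\begin{proposition}\label{prop:global}
There are $\Delta\asymp n^{1/6}\log^2n$ and a coupling of the cycles of $W$ with the excursion pattern $\cB$ of $Y$ such that, with high probability, the following holds. There is a finite family $\cA$ of cycles with $\cA\preceq_\Delta\cB$, and every point of $[0,n]$ is within $g_0$ of an interval of $\cA$.
\end{proposition}

\begin{proof}
Let $G=n^{1/3}\log n$. We cut each process into consecutive blocks. At the start of a block we set an independent exponential clock with mean $G$, and the block ends with the cycle, or excursion, during which the clock rings. Let this last interval be $(a,b)$, measured from the start of the block, and let $k$ be its label. If the previous label is $i$, the laws of $(a,b,k)$ for $W$ and for $Y$ are
\[
\omega_b(a)\,[U_{ik},V]_b(da)\,db\quad\hbox{and}\quad\pi_k\,\omega_b(a)\,p(a)p(b-a)\,da\,db,\qquad \omega_b(a)=\frac{e^{-a/G}-e^{-b/G}}{b-a}.
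\]
Given these data for all the blocks, the gaps $[0,a]$ are independent, with laws $P_{a,i,k}$ and $Q_a$, respectively.

Divide $[0,b]$ into $\lceil b/G\rceil$ equal cells, and let $I$ be the cell that contains $a$. Then $|I|\asymp\min(b,G)$. The function $\omega_b(a)=G^{-1}\int_0^1e^{-((1-x)a+xb)/G}dx$ is at most $1/G$, and on a cell it varies by a factor at most $e$. By Lemma \ref{lem:slice}, the two densities $q$ and $q^\circ$ of the \emph{coarse datum} $(b,k,I)$ satisfy
\[
|q-q^\circ|\lesssim\min(b,G)^{-1/2}\,q^\circ .
\]
In both models $\PP(b<1)\le1/G$, and for $Y$ the density of $b$ is at most $1/(2G)$. Hence, uniformly in $i$,
\[
\int(\sqrt q-\sqrt{q^\circ})^2\le\frac2G+\int_{b\ge1}\frac{(q-q^\circ)^2}{q^\circ}\lesssim\frac1G+\frac1G\int_1^G\frac{db}b\lesssim\frac{\log G}G .
\]
Let $m_n=\lceil\sqrt{n/G}\,\log^{1/4}n\rceil$. By successive conditioning, the Hellinger affinity between the two laws of the first $m_n$ coarse data is at least $(1-O(\log G/G))^{m_n}$. This tends to $1$, because $m_n\log G/G=O(\log^{-1/4}n)$. The two sequences can thus be made equal with high probability, and then the blocks have the same endpoints. A block of $Y$ is longer than $n$ with probability $\gtrsim\sqrt{G/n}$, so these blocks cover $[0,n]$ with high probability.

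Given the coarse data, the values of $a$ in different blocks are independent. By Lemma \ref{lem:slice} and (Q), in each block the two values can be coupled within $O(|I|^{1/2})=O(\sqrt G)$. Since $a$ is smaller than the clock time, with high probability $a\le G\log n$ in all the $m_n$ blocks. We apply Proposition \ref{prop:gap} to each gap of $W$, and rescale the resulting Brownian pattern to the corresponding gap of $Y$. The family $\cA$ consists of the subfamilies so obtained and of the last cycle of each block. The endpoints move by $O(\sqrt{G\log n}\,\log n)=O(n^{1/6}\log^2n)$.
\end{proof}

\subsection{Coupling of the paths}

\begin{lemma}\label{lem:exc}
For large $n$ and $1\le\ell\le n^2$, an excursion of $K$ conditioned to have duration $\ell$ can be coupled with a Brownian excursion of duration $\ell$ so that their uniform distance is at most $n^{1/13}$, with probability at least $1-n^{-3}$.
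\end{lemma}

The proof is given in Appendix \ref{app:exc}.

\begin{proof}[Proof of Theorem \ref{thm:walk}(a)]
We start from the coupling of Proposition \ref{prop:global} and sample the sojourn times at level $0$. With high probability, every cycle that begins before $n$ has sojourn time at most $\Delta$ and length at most $n^2$. Call a cycle of $\cA$ \emph{long} if it begins before $n$ and its length exceeds $4\Delta$. There are at most $n$ long cycles.

Consider a long cycle whose excursion has duration $\ell$. We generate this excursion together with a Brownian excursion of duration $\ell$, as in Lemma \ref{lem:exc}. We then fit the Brownian excursion into the matched interval of $\cB$ by Brownian scaling. Its height is $O(\sqrt{\ell\log n})$ with probability at least $1-n^{-3}$. The scaling therefore moves times by at most $2\Delta$, and heights by $O(\Delta\ell^{-1}\sqrt{\ell\log n})=O(\sqrt{\Delta\log n})$. We do this independently for all the long cycles, and sample all the other excursions independently from their conditional laws. The resulting processes have the laws of $W$ and $Y$.

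With high probability, $K$ and $|Y|$ oscillate by $O(\sqrt{\Delta\log n})$ on all the subintervals of $[0,2n]$ of length $5\Delta$. Let $t\le n$. If $t$ lies in a long cycle, at distance more than $2\Delta$ from its ends, then both processes are on the same ray, and their distance is at most $n^{1/13}+O(\sqrt{\Delta\log n})$. Otherwise $t$ is within $4\Delta$ of an endpoint of a cycle of $\cA$. Then both processes visit the origin within $5\Delta$ of $t$, and their distance is $O(\sqrt{\Delta\log n})$. Finally, $\sqrt{\Delta\log n}\asymp n^{1/12}\log^{3/2}n$.
\end{proof}

\section{The lower bound}\label{sec:lower}

We now prove Theorem \ref{thm:walk}(b). The phases are numbered modulo $d\ge4$, and $\bC$ is irreducible and circulant, with off-diagonal entries not all equal. In particular $\vec\pi$ is uniform. Let
\[
\bZ=(\bI-\bC+\bPi)^{-1}(\bC-\bPi).
\]
If a nonconstant character has eigenvalue $\hat c$ for $\bC$, it has eigenvalue $\hat c/(1-\hat c)$ for $\bZ$. A circulant matrix has equal off-diagonal entries exactly when its eigenvalues on the nonconstant characters are equal. Hence we can fix two nonzero phases $i,j$ with $\bZ_{0,i}>\bZ_{0,j}$. For a matrix $\bf A$ we write $\langle{\bf A}\rangle={\bf A}_{0,i}-{\bf A}_{0,j}$, so that
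\begin{equation}\label{bracket}
\langle\bZ\rangle>0,\qquad\langle\bI\rangle=\langle\bPi\rangle=0 .
\end{equation}

\subsection{The statistic}

Let $\delta\ge1$ and $M\in\mathbb N$ be parameters, and set $r_m=\delta^2d^{2m}$ and $r=r_M$. Let $A_mw(t)$ be the average of a function $w$ over $[t-r_m,t+r_m]$. For a measurable $w:\mathbb R\to[0,1]$, define
\[
\Phi_0w=w,\qquad\Phi_mw=(2A_m\Phi_{m-1}w-1)_+,\qquad\Phi=\Phi_M .
\]
The filter $\Phi$ is monotone, fixes the constants $0$ and $1$, and commutes with translations and with time reversal. The function $\Phi w$ is $(1/r)$-Lipschitz, and $\Phi w(t)$ depends only on the restriction of $w$ to $[t-2r,t+2r]$.

For a path $x$ in $\cal S$, let $\chi_l(t)$ be the indicator that $t\ge0$ and $x(t)$ lies on the open ray $l$, and let $v_l=\Phi\chi_l$. Given a lag $h\ge0$, we set $L=8r+h$ and
\[
\Xi_x(t)=v_0(t+2r)\,\big[v_i(t+6r+h)-v_j(t+6r+h)\big],\qquad F(x)=\int_L^{n-L}\Xi_x(t)\,dt .
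\]
Note that $|\Xi_x(t)|\le1$, that $\Xi_x(t)$ depends only on the path on $[t,t+L]$, and that it vanishes if this piece of path stays on one open ray.

The first proposition shows that $F$ changes little under a perturbation of size $\delta$.

\begin{proposition}\label{prop:stab}
There is a measurable function $\Gamma\ge0$ of the path of $Y$ on $[0,n]$ such that $|F(x)-F(Y)|\le\Gamma(Y)$ for every path $x$ with $\sup_{t\le n}\dist(x(t),Y(t))\le\delta$, and
\[
\EE\,\Gamma(Y)\lesssim\sqrt n\;\delta\,(\kappa_1/d)^M .
\]
\end{proposition}

\begin{proof}
Fix a ray $l$. Let $w^-(t)$ be the indicator that $Y(t)$ is on ray $l$ and $|Y(t)|>\delta$. Let $w^+(t)$ be the indicator that $Y(t)$ is on ray $l$ or $|Y(t)|\le\delta$. On $[0,n]$, the functions $\chi_l$ of $x$ and of $Y$ both lie between $w^-$ and $w^+$. Put $e_m=\Phi_mw^+-\Phi_mw^-$. By monotonicity, we may take for $\Gamma$ the sum of $\int_{L+2r}^{n-2r}e_M\,dt$ over the three rays $l=0,i,j$.

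We have $e_m\le2A_me_{m-1}$, and $e_m(t)=0$ unless $A_m\Phi_{m-1}w^+(t)>1/2$. Since $(2y-1)_+\le y$ on $[0,1]$, we also have $A_m\Phi_{m-1}w^+\le A_m\cdots A_1w^+$. The kernel of $A_m\cdots A_1$ is bounded by $1/(2r_m)$ and supported in $[-2r_m,2r_m]$. Thus $e_m(t)>0$ implies $\int_{t-2r_m}^{t+2r_m}w^+>r_m$. By iteration, $e_M\le2^MA_M\cdots A_1{\bf 1}_{\cal T}$, where
\[
{\cal T}=\Big\{t:\ |Y(t)|\le\delta\ \hbox{ and }\ \int_{t-4r_m}^{t+4r_m}w^+>r_m\ \hbox{ for }m=1,\ldots,M\Big\}.
\]
It follows that
\begin{equation}\label{eM}
\int_{L+2r}^{n-2r}e_M\,dt\le2^M\,\big|{\cal T}\cap[L,n]\big| .
\end{equation}

Consider a Walsh Brownian motion started within $\delta$ of the origin, and define
\[
E_m=\Big\{\int_{4r_{m-1}}^{4r_m}w^+\ge\frac{r_m}4\Big\},\qquad\psi_m=1+\frac{|Y(4r_m)|}{\sqrt{r_m}} .
\]
We claim that, conditionally on the past ${\cal F}$ at time $4r_{m-1}$,
\begin{equation}\label{drift}
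\EE[\psi_m\,|\,{\cal F}]\le\kappa_2\psi_{m-1},\qquad\EE[{\bf 1}_{E_m}\psi_m\,|\,{\cal F}]\le\kappa_2\psi_{m-1}/d .
\end{equation}
To see this, restart time at $4r_{m-1}$ from the current position $y$, and note that $|y|/\sqrt{r_m}\le\psi_{m-1}/d$. At a later time $s$, the conditional mean of $\psi_m$ is at most $3+|Y(s)|/\sqrt{r_m}$. For $s=0$ this gives the first inequality. The left side of the second one is at most
\[
\frac4{r_m}\int_0^{4r_m}\EE_y\Big[w^+(s)\Big(3+\frac{|Y(s)|}{\sqrt{r_m}}\Big)\Big]ds .
\]
In this expectation, the event $|Y(s)|\le\delta$ contributes at most $4\delta/\sqrt s$. The event that the origin has not yet been reached contributes at most $3|y|/\sqrt s+|y|/\sqrt{r_m}$. Once the origin has been reached, the ray is uniform given the radial part, so the rest contributes at most $(5+|y|/\sqrt{r_m})/d$. Since $\delta/\sqrt{r_m}\le1/d$, integration proves \eqref{drift}.

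As $\psi_M\ge1$ and $\EE\psi_0\le4$, Eq.~\eqref{drift} gives, for every ${\cal I}\subset\{1,\ldots,M\}$,
\begin{equation}\label{subset}
\PP\Big(\bigcap_{m\in{\cal I}}E_m\Big)\le4\kappa_2^M\,d^{-|{\cal I}|}.
\end{equation}

Walsh's Brownian motion is reversible with respect to the measure $dy/d$ on each ray. For $t\ge L$, the density of $Y(t-4r)$ with respect to this measure is at most $2p(t-4r)\lesssim t^{-1/2}$. At the price of this factor, we may compute the probability of $t\in\cal T$ under the $\sigma$-finite stationary law. Under that law, the set $|Y(t)|\le\delta$ has mass $\delta$, and the forward and backward paths from time $t$ are independent Walsh Brownian motions given $Y(t)$. If $t\in\cal T$, then for each $m$ one of these two paths satisfies $E_m$, because $4r_{m-1}\le r_m/4$. We sum over the $2^M$ possible choices and use \eqref{subset} for both paths. This yields
\[
\PP(t\in{\cal T})\lesssim t^{-1/2}\,\delta\,(2\kappa_2^2/d)^M .
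\]
The result follows from \eqref{eM}, with $\kappa_1=4\kappa_2^2$.
\end{proof}

Next we show that the memory of the switching rule survives the filter. Let
\[
\Psi(h)=\sum_{k\ge0}\sum_{l}\EE_{(k,l)}\,\Xi_W(0),
\]
where the subscript denotes the initial state of $W$.

\begin{proposition}\label{prop:mean}
If $r$ exceeds a constant depending only on $\bC$, then there is $h\in[0,r\log^2r]$ with $\Psi(h)\ge\langle\bZ\rangle/4$.
\end{proposition}

\begin{proof}
The counting measure is invariant for $W$. The reversed chain has the same level process, and its phase changes according to $\bC^{\top}$ on arrival at level $0$. Define the circulant matrices $\bB_k(l,l')=\EE_{(k,l)}v_{l'}(2r)$, and define $\bB^*_k$ in the same way for the reversed chain. Let ${\bf P}_h(k,k')$ be the $d\times d$ block of the transition matrix of $W$ between the levels $k$ and $k'$. The Markov property at the times $4r$ and $4r+h$ gives
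\begin{equation}\label{Psi}
\Psi(h)=\sum_{k,k'\ge0}\big\langle(\bB_k^*)^{\top}{\bf P}_h(k,k')\,\bB_{k'}\big\rangle .
\end{equation}
The series of the $(0,i)$ entries and that of the $(0,j)$ entries have nonnegative terms, and only paths that reach level $0$ before time $L$ contribute to them. Hence both series, and $|\Psi(h)|$, are $O(\sqrt{r+h})$.

Let $H$ be the hitting time of level $0$, and let $\vartheta_k=\PP_k(H\le4r)$. By the maximal inequality for the simple walk, $\sum_k\vartheta_k\lesssim\sqrt r$ and $\sum_kk\vartheta_k\lesssim r$. We claim that
\begin{equation}\label{Bk}
\bB_k=\bI+O(\vartheta_k),\qquad\bB_k\in\operatorname{span}(\bI,\bPi)+O(\vartheta_k/\sqrt r),
\end{equation}
and that the same holds for $\bB_k^*$. The first relation is clear. For the second one it suffices to compare the entries $\bB_k(l,0)$ with $l\ne0$. Starting from $(k,l)$, the function $\chi_0$ vanishes up to the first departure along ray $0$, at a time $H+\tau_l$. It is the translate by $H+\tau_l$ of a process $\chi$ which vanishes at negative times and whose law does not depend on $l$. Here $H$, $\tau_l$ and $\chi$ are independent, and
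\[
\bB_k(l,0)=\EE\,\Phi\chi(2r-H-\tau_l).
\]
By the Lipschitz property and the finite range of the filter, this differs from $\EE\,\Phi\chi(2r-H)$ by at most $\vartheta_k\EE\min(1,\tau_l/r)$. The time $\tau_l$ is covered by a number of cycles which has finite mean and is independent of their lengths. Thus $\EE\min(1,\tau_l/r)\lesssim r^{-1/2}$. The same argument applies to the reversed chain, and \eqref{Bk} is proved.

For $0<s\le1/r$ and $z$ as in \eqref{zs}, we have
\begin{equation}\label{res}
\int_0^\infty se^{-sh}{\bf P}_h(k,k')\,dh=\varrho(k,k')\,\bI+2s\,z^{k+k'}\big((1+2s)\bI-z\bC\big)^{-1}\bC^{\min(k',1)},
\end{equation}
where $\varrho(k,k')=\frac{1-z}{1+z}(z^{|k-k'|}-z^{k+k'})$ is the same transform for the walk killed at $0$. Indeed, call the left side ${\bf R}(k)$. Stopping at $H$ gives ${\bf R}(k)=\varrho(k,k')\bI+z^k{\bf R}(0)$. The backward equation at level $0$ reads $(1+2s){\bf R}(0)-\bC{\bf R}(1)=2s\,{\bf 1}_{\{k'=0\}}\bI$. Since $\varrho(1,k')=2sz^{k'}$ for $k'\ge1$, Eq.~\eqref{res} follows.

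We insert \eqref{res} in \eqref{Psi}. The span of $\bI$ and $\bPi$ is an algebra, so \eqref{bracket} and \eqref{Bk} give $|\langle(\bB^*_k)^\top\bB_{k'}\rangle|\lesssim(\vartheta_k+\vartheta_{k'})/\sqrt r$. The kernel $\varrho$ is symmetric, and $\sum_{k'}\varrho(k,k')=1-z^k\lesssim k\sqrt s$. Hence the first term of \eqref{res} contributes $O(\sqrt{rs})$. For the second term, note that
\[
\big((1+2s)\bI-z\bC\big)^{-1}\bC=\frac{\bPi}{1+2s-z}+\bZ+O(\sqrt s).
\]
Without the factor $\bC$, the same holds with $O(1)$ in place of $\bZ$. A product of $\bPi$ with circulant matrices is a multiple of $\bPi$, so it contributes nothing. The terms with $k'=0$ then contribute $O(\sqrt s)$. Finally, \eqref{Bk} shows that $\sqrt{2s}\sum_{k\ge1}z^k\bB_k$ and $\sqrt{2s}\sum_{k\ge0}z^k\bB^*_k$ are both $\bI+O(\sqrt{rs})$. Altogether,
\[
\int_0^\infty se^{-sh}\Psi(h)\,dh=\langle\bZ\rangle+O(\sqrt{rs}).
\]
We choose $rs$ equal to a small constant, so that this is at least $\langle\bZ\rangle/2$. The part of the integral over $h>r\log^2r$ tends to $0$ as $r\to\infty$, and the claim follows.
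\end{proof}

\subsection{Separation of the two laws}

\begin{proposition}\label{prop:conc}
Let $r\to\infty$ with $n$, let $h$ be as in Proposition \ref{prop:mean}, and suppose that $L\le n^{1/3-\eta}$ for a fixed $\eta>0$. Then, with high probability,
\[
F(W)\ge\frac{3\sqrt n}{\log n},\qquad|F(Y)|\le\frac{\sqrt n}{\log n}.
\]
\end{proposition}

\begin{proof}
Write $F(Y)=\sum_kF_k$, where $F_k$ is the part of the integral over $[kL,(k+1)L]$, and condition on $|Y|$. Exchanging the rays $i$ and $j$ shows that each $F_k$ has conditional mean $0$. Moreover $|F_k|\le L$, and $F_k=0$ unless $Y$ has a zero in $[kL,(k+2)L]$. Let $k_1<k_2<\cdots$ be the indices with this property. Their expected number is $O(\sqrt{n/L})$. If $m'\ge m+4$, the windows of $k_m$ and $k_{m'}$ are separated by a zero, so $F_{k_m}$ and $F_{k_{m'}}$ are conditionally independent. Hence
\[
\EE F(Y)^2\lesssim\sqrt n\,L^{3/2}\le n^{1-3\eta/2},
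\]
which gives the second assertion.

Cut $W$ into independent \emph{rounds} at its returns to the state $(0,l_0)$, and let $\zeta_m$ be the integral of $\Xi_W$ over round $m$. The sequence $(\zeta_m)$ is stationary. The counting measure is invariant and a sojourn at $(0,l_0)$ has mean $2$, so a round spends mean time $2$ in every state. Thus $\EE\zeta_m=2\Psi(h)\ge\langle\bZ\rangle/2$.

We have $|\zeta_m|\le\bar\zeta_m$, where $\bar\zeta_m$ is the sum, over the cycles of round $m$, of the sojourn time at level $0$ and of the excursion length truncated at $L$. The number of cycles in a round has finite variance and is independent of their lengths. By Lemma \ref{lem:ren}, $\EE\bar\zeta_m\lesssim L^{1/2}$ and $\EE\bar\zeta_m^2\lesssim L^{3/2}$.

For $m\ge2$, let $E$ be the event that the rounds $2,\ldots,m-1$ last less than $L$ in total. Outside $E$, the variable $\zeta_1$ is determined by the first $m-1$ rounds, which are independent of $\zeta_m$. Therefore, for some $c>0$,
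\[
|\operatorname{Cov}(\zeta_1,\zeta_m)|=|\operatorname{Cov}(\zeta_1{\bf 1}_E,\zeta_m)|\le2(\EE\bar\zeta_1)^2\,\PP(E)\lesssim L\,(1-cL^{-1/2})^{m-2}.
\]
A sum of $m$ consecutive terms thus has variance $O(mL^{3/2})$. By the Rademacher-Menshov dyadic decomposition,
\[
\EE\max_{m\le\sqrt n\log n}\Big(\sum_{k\le m}(\zeta_k-\EE\zeta_k)\Big)^2\lesssim\sqrt n\,L^{3/2}\log^3n\lesssim n^{1-\eta}.
\]
The same bound holds for $\EE\max_{m\le\sqrt n\log n}\bar\zeta_m^2$, which controls the last, incomplete round. The omitted interval $[0,L]$ contributes at most $L$. Finally, the number of cycles completed by time $n-L$ is of exact order $\sqrt n$ in probability, and a round has $d$ cycles on average. With high probability, the number of completed rounds therefore lies between $\sqrt{n/\log n}$ and $\sqrt n\log n-1$. This gives $F(W)\gtrsim\sqrt{n/\log n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:walk}(b)]
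We may assume $\kappa_1\ge2$. Let $d\ge d_0>2\kappa_1$, and choose
\[
M=\Big\lfloor\frac{\log n}{12\log d}\Big\rfloor,\qquad\delta=\Big(\frac d{2\kappa_1}\Big)^M .
\]
Then $r=d^{4M}(2\kappa_1)^{-2M}\le n^{1/3}2^{-M}$, and $2^{-M}$ decays as a power of $n$. So Proposition \ref{prop:conc} applies. By Proposition \ref{prop:stab}, $\EE\,\Gamma(Y)\lesssim\sqrt n\,2^{-M}$. The sets
\[
\Omega_n=\{F\ge3\sqrt n/\log n\},\qquad\Omega_n'=\{|F|+\Gamma\le2\sqrt n/\log n\}
\]
therefore have probability tending to one for $W$ and for $Y$, respectively. No path of $\Omega_n$ is within $\delta$ of a path of $\Omega_n'$, again by Proposition \ref{prop:stab}. Since
\[
\delta\ge d^{-1}\,n^{1/12-\log(2\kappa_1)/(12\log d)},
\]
we may take $\kappa_0=\log(2\kappa_1)$.
\end{proof}

\begin{example}
For the cyclic rule $c_{l,l+1}=1$ considered in \cite{DMS25}, one finds $\bZ_{0,l}=(d+1-2l)/(2d)$ for $l=1,\ldots,d$. We can take $i=1$ and $j=d-1$, so that $\langle\bZ\rangle=1-2/d$. The statistic $F$ then measures the excess of clockwise over counterclockwise passages between long excursions. Theorem \ref{thm:low} also covers reversible rules, such as $c_{l,l\pm1}=1/2$.
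\end{example}

\section{Conclusions}

We have shown that $5/6$ is the worst-case exponent, over all irreducible switching matrices, of the uniform coupling error between the multi-type Ehrenfest process with catastrophes and its diffusion limit. The limit depends on $\bC$ only through $\vec\pi$. Nevertheless, under cyclic switching among many phases, the order in which the phases are visited leaves a trace that no perturbation of size $\epsilon^{5/6+\kappa/\log d}$ can remove. In particular, the rate $\epsilon\log(1/\epsilon)$ of the classical Ehrenfest model does not extend to this family.

The two exponents meet only as $d\to\infty$, and we do not determine the exact exponent of an individual matrix. The lower bound does not cover small values of $d$, nor the uniform rule $c_{l,j}=1/d$. It concerns the uniform distance, in which no change of time is allowed.

\appendix

\section{Proof of Lemma \ref{lem:exc}}\label{app:exc}

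Let $\Lambda=\log n$. Let $\mathsf p_t(m)=e^{-t}I_m(t)$ be the transition function of the continuous-time simple walk on $\mathbb Z$, and let $\mathsf g_t$ be the centered Gaussian density with variance $t$. The kernels killed at $0$ are
\[
q_t(x,y)=\mathsf p_t(y-x)-\mathsf p_t(y+x),\qquad q^\circ_t(x,y)=\mathsf g_t(y-x)-\mathsf g_t(y+x).
\]
The excursion of $K$ is the bridge of $q$ from $1$ to $1$. The Brownian excursion is the limit of the bridges of $q^\circ$ as both endpoints tend to $0$.

\emph{Comparison of the kernels.} Let $n^{1/7}\le t\le n^2$ and $\theta=\Lambda^3/\sqrt t$. We use the local limit theorem
\[
\mathsf p_t(m)=\mathsf g_t(m)\exp\big(O(t^{-1/2}+|m|^3t^{-2})\big),\qquad|m|\le t/2
\]
(see \cite[Sec.~2.5]{LL}), and the Bessel identity $\mathsf p_t(m-1)-\mathsf p_t(m+1)=(2m/t)\,\mathsf p_t(m)$. For integers $x,y\ge1$, the kernel $q_t(x,y)$ is the sum of these differences over $m=|x-y|+1,|x-y|+3,\ldots,x+y-1$, and $q_t^\circ(x,y)$ is the analogous Gaussian sum. The terms with $m\le8\Lambda\sqrt t$ agree up to a factor $1+O(\theta)$, and the other terms add up to at most $e^{-31\Lambda^2}$. Bounding the sum below by its first term, we get, for $|x-y|\le4\Lambda\sqrt t$,
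\begin{equation}\label{kernel}
q_t(x,y)=(1+O(\theta))\,q^\circ_t(x,y)\gtrsim n^{-3}e^{-(|x-y|+1)^2/(2t)} .
\end{equation}

\emph{One midpoint.} Consider bridges of duration $2t\le n^2$ from $x$ to $x'$. The Brownian midpoint $m^\circ$ has a log-concave density
\begin{equation}\label{mid}
\rho(y)\propto e^{-(y-(x+x')/2)^2/t}\,(1-e^{-2xy/t})(1-e^{-2x'y/t}),\qquad y>0,
\end{equation}
where a factor is replaced by $y$ if the corresponding endpoint is $0$. Let $x,x'\ge1$ be integers with $|x-x'|\le\Lambda\sqrt t$, and let $m$ be the midpoint of the walk. By \eqref{kernel}, each midpoint falls outside the window $|y-x|\le3\Lambda\sqrt t$ with probability at most $e^{-2\Lambda^2}$, and inside the window $\PP(m=y)=(1+O(\theta))\rho(y)$. In the window, the Gaussian factor of \eqref{mid} changes by $1+O(\theta)$ over a unit step, and the other factors are increasing. Hence, for every half-line $I$,
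\begin{equation}\label{tails}
(1-O(\theta))\PP(\lceil m^\circ\rceil\in I)-e^{-2\Lambda^2}\le\PP(m\in I)\le(1+O(\theta))\PP(\lfloor m^\circ\rfloor\in I)+e^{-2\Lambda^2}.
\end{equation}
Let $\mathsf Q$ and $\mathsf Q^\circ$ be the two quantile functions, and suppose that $\bar u=\min(u,1-u)\ge e^{-\Lambda^2}$. Applying \eqref{tails} to the smaller tail gives
\[
\mathsf Q^\circ(u-O(\theta\bar u))-1\le\mathsf Q(u)\le\mathsf Q^\circ(u+O(\theta\bar u))+1 .
\]
By log-concavity, the function $\rho\circ\mathsf Q^\circ=1/(\mathsf Q^\circ)'$ is concave. It is therefore at least $\bar u\max\rho\gtrsim\bar u/(\Lambda\sqrt t)$. We conclude that
\begin{equation}\label{quant}
|\mathsf Q(u)-\mathsf Q^\circ(u)|\lesssim1+\theta\Lambda\sqrt t\lesssim\Lambda^4 .
\end{equation}

\emph{Dependence on the endpoints.} The density \eqref{mid} is proportional to $e^{-y^2/t}\sinh(xy/t)\sinh(x'y/t)$, and $a\coth(ay)$ increases with $a$. By the monotone likelihood ratio property, $\mathsf Q^\circ(u)$ is nondecreasing in $x$ and $x'$. Now raise both endpoints by $c>0$ and subtract $c$ from the midpoint. Since $a/(e^{ay}-1)$ decreases in both $a$ and $y$, the ratio of the new density to the old one is decreasing on $y>0$, and it is infinite on $(-c,0]$. Thus raising both endpoints by $c$ raises $\mathsf Q^\circ(u)$ by at most $c$. It follows that $\mathsf Q^\circ(u)$ is $1$-Lipschitz in $(x,x')$ for the maximum norm.

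\emph{Bisection.} We bisect $[0,\ell]$ repeatedly, as long as the halves have length $t\ge n^{1/7}$. Corresponding midpoints of the two excursions are generated from the same uniform variable, and the paths between the grid points are filled in independently. There are at most $n^2$ midpoints, and the walk is conditioned on an event of probability $q_\ell(1,1)\gtrsim n^{-3}$. Outside an event of probability $n^{O(1)}e^{-c\Lambda^2}$, with $c>0$, the following three properties therefore hold. All the uniform variables satisfy $\bar u\ge e^{-\Lambda^2}$. The increment of the walk over each bisected interval is at most $\Lambda\sqrt t$. Both paths oscillate by at most $\Lambda n^{1/14}$ on each final interval.

The error at the two ends of $[0,\ell]$ is $1$. By \eqref{quant} and the Lipschitz property, each of the $O(\Lambda)$ generations adds $O(\Lambda^4)$ to the largest error on the grid. The uniform distance is thus at most $O(\Lambda^5)+2\Lambda n^{1/14}\le n^{1/13}$. \qed

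\section{Proofs of Theorems \ref{thm:up} and \ref{thm:low}}\label{app:transfer}

Here the implied constants may also depend on $\alpha,\gamma,\nu$ and $T$. Let $n=\alpha NT=\sigma^2T/\epsilon^2$, and for $t\le T$ put $W^\epsilon(t)=\epsilon W(\alpha Nt)$ and $Y^\epsilon(t)=\epsilon Y(\alpha Nt)$. Denote their radial parts by $R_N$ and $R$, and the martingale parts of these by $B_N$ and $B$. The law of $Y^\epsilon$ does not depend on $N$, and $B$ is a Brownian motion with variance $\sigma^2$.

\emph{The densities.} Suppose first that $\xi=0$, and let $a(x)=\gamma/\alpha-x/\nu=-\alpha(x-\beta)/\sigma^2$. By Girsanov's theorem, the law of $\cal X$ has density
\[
\cD=\exp\Big(\int_0^Ta(R)\,dB-\frac{\sigma^2}2\int_0^Ta(R)^2dt\Big)
\]
with respect to the law of $Y^\epsilon$. By \eqref{scaling}, the upward and downward rates of ${\bf X}^\epsilon$ at height $x$ are those of $W^\epsilon$ multiplied by $1\pm\epsilon a(x)+O(\epsilon^2)$, uniformly for bounded $x$. The switching rule is the same. Expanding the logarithms in the likelihood ratio of the two jump processes, we see that the density $\cD_N$ of the law of ${\bf X}^\epsilon$ with respect to that of $W^\epsilon$ satisfies
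\[
\log\cD_N=\int_0^Ta(R_N(t-))\,dB_N-\frac12\int_0^Ta(R_N(t-))^2\,d[B_N]+o_{\PP}(1).
\]
The process $R_N$ is the Skorokhod reflection of $B_N$, the jumps of $B_N$ have size $\epsilon$, and $[B_N]_t\to\sigma^2t$ in probability. The martingale central limit theorem and the convergence of stochastic integrals \cite{KP} show that $(R_N,\cD_N)$ converges in law to $(R,\cD)$. Since $\EE\cD_N=\EE\cD=1$, the variables $\cD_N$ are uniformly integrable.

\emph{Proof of Theorem \ref{thm:up}.} Take the coupling $\PP_N$ of Theorem \ref{thm:walk}(a). Under it, the uniform distance of $W^\epsilon$ and $Y^\epsilon$ is $O(\epsilon^{5/6}\log^{3/2}(1/\epsilon))$ with high probability. The variable $\cD$ is a measurable function of $R$, so it can be approximated in probability by $\phi(R)$, where $\phi$ is bounded and Lipschitz on the Skorokhod space. Now $\cD_N-\phi(R_N)$ converges in law to $\cD-\phi(R)$, and $\phi(R_N)-\phi(R)\to0$ in probability. Hence $\cD_N-\cD\to0$ in probability, and in $L^1$ by uniform integrability.

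The measure $\min(\cD_N,\cD)\,\PP_N$ thus has mass tending to one, and its marginals are dominated by the laws of ${\bf X}^\epsilon$ and $\cal X$. We complete it to a coupling of these laws. By uniform integrability, the bound on the distance still holds with high probability. This settles the case $\xi=0$, for each initial phase.

For $\xi>0$, we use the same catastrophe times for both processes. After each catastrophe we start a new copy of the above coupling from the current phase, and run it up to the next catastrophe. The law of its diffusion component does not depend on that phase, so both marginals are correct. The probability of failure is at most $1+\xi T$ times the largest probability of failure of one copy.

\emph{Proof of Theorem \ref{thm:low}.} Fix $t_0\in(0,T]$, apply Theorem \ref{thm:walk}(b) with $n=\alpha Nt_0$, and rescale the sets $\Omega_n$ and $\Omega_n'$. With $\kappa=3\kappa_0$, their distance exceeds $\epsilon^{5/6+\kappa/\log d}$ for large $N$. By uniform integrability of the densities, the processes ${\bf X}^\epsilon$ and $\cal X$ without catastrophes belong to the respective sets with high probability. Each process has a catastrophe before $t_0$ with probability at most $\xi t_0$. Hence, for every sequence of couplings,
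\[
\limsup_{N\to\infty}\PP\big({\cal E}_N\le\epsilon^{5/6+\kappa/\log d}\big)\le2\xi t_0 .
\]
Letting $t_0\to0$ completes the proof. \qed

\end{document}
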